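# MATCH YOUR NORMS ON UNNORMALIZED LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling the weights onto a sphere after each optimizer step is harmless when the loss is scale invariant. In practice it is also applied to layers that are not. What does it do there? We show that the answer depends on whether the norm of the sphere is the norm of the update. In dimension at least three, the loss of weight-normalized steepest descent settles on every smooth strongly convex problem if and only if the two norms are proportional. For any other pair it can oscillate forever, even with vanishing step sizes and with the minimizer on the sphere. For MuonH, which pairs spectral updates with the Frobenius sphere, we locate the transition exactly. On tall $m\times n$ matrices it converges locally whenever the condition number is below $(\sqrt n+1)/(\sqrt n-1)$. Above this value, by any margin, its iterates can be made to follow the attractors of an arbitrary scalar differential equation of order up to $m-n$.

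## 1 INTRODUCTION

Optimizers such as MuonH (Wen et al., 2026) take a steepest descent step in one norm and then rescale the weights in another. Anonymous (2026) justifies this for scale-invariant losses, with guarantees that hold for any pair of norms. That work also identifies weights that are not scale invariant, such as SwiGLU gates. MuonH is applied to such weights too, since Wen et al. (2026) use it on the attention and MLP matrices of pre-norm transformers. This raises the converse question:

*How much scale invariance does weight normalization need, and what can happen without it?*

One might expect the only cost to be a poorly chosen radius. We remove that explanation by studying strongly convex losses whose unconstrained minimizer lies exactly on the sphere.

We first identify three safe regimes: matched norms, a small radial gradient, and a very small condition number. Our main results show that none of them can be enlarged. When the norms differ, normalization turns the radial derivative of the loss into a sideways force. Convexity barely restricts this derivative, so it can be used to steer the iterates.

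**Contributions**

- We characterize the pairs of norms for which the loss always settles (Theorem 5.2). Every non-proportional pair, including nonsmooth ones, has a smooth strongly convex loss that oscillates forever from an open set of initializations. This persists under all small nonsummable step sizes, constant momentum, and small errors.
- We find two sharp thresholds for MuonH on tall matrices with $n$ columns. It tolerates a cosine below $1/\sqrt n$ between gradient and weights (Theorem 4.1). Near the minimizer it tolerates a condition number below $(\sqrt n+1)/(\sqrt n-1)$ (Theorem 4.2).
- Immediately beyond both thresholds, MuonH can simulate any smooth scalar differential equation on a trapping region, for all time (Theorem 5.3).

## 2 RELATED WORK

**Weight normalization** The analysis of Anonymous (2026) rests on the identity $\langle\nabla f(x),x\rangle=0$. Wen et al. (2026) treat scale invariance as an approximation, and Xiao et al. (2026) note that the accuracy this approximation requires is not understood. The closest result to ours is Example 3.1 of Yang & Lai (2026), where an $\ell_1$ step followed by projection onto the circle has a nonstationary fixed point. They restore convergence by applying the oracle to the Riemannian gradient. We study the uncorrected method for every pair of norms. We show that it need not approach any fixed point, and we determine when the failure begins for MuonH.

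**Nonconvergence** Muon can fail on nonsmooth convex functions (Parshakova et al., 2026), and on quadratics at a constant step size (Gonon et al., 2026). Heavy ball can cycle on smooth strongly convex functions at a fixed tuning (Lessard et al., 2016). These examples need a kink or a step size that does not vanish. Ours need neither.

**Dynamics and control** Universality theorems are known for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021). Here there is only one agent, and its objective is convex. Our constructions borrow relaxation oscillations (van der Pol, 1926), sliding modes (Utkin, 1977), and the canonical form of a controllable system (Brunovský, 1970). The passage from a differential inclusion to discrete iterates follows the approach of Benaïm et al. (2005).

## 3 PRELIMINARIES

Let $\|\cdot\|$ be the update norm on $\mathbb R^d$, with dual $\|\cdot\|_*$, and let $\omega$ be the normalization norm. Absorbing the radius into $\omega$, put $\mathcal S=\{\omega=1\}$ and $\mathsf N(x)=x/\omega(x)$. We write $|\cdot|$ for the Euclidean or Frobenius norm. The *MuonH geometry* is $\mathbb R^{m\times n}$ with $m\ge n\ge2$, the spectral norm as $\|\cdot\|$, and $\omega=|\cdot|$.

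**Definition 3.1 (Well-specified losses).** *The class $\mathcal F_\kappa$ consists of the $C^\infty$ functions that satisfy $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ everywhere for some $\mu>0$, and whose minimizer $x^\star$ lies on $\mathcal S$.*

**Definition 3.2 (Defect).** *Let $b=\max_{\|s\|\le1}\omega(s)$. With $0/0=0$, the defect of $f$ at $x\in\mathcal S$ is*
$$\mathsf d_f(x)=\frac{b\,|\langle\nabla f(x),x\rangle|}{\|\nabla f(x)\|_*}.$$

Scale-invariant losses have defect zero. If $\omega$ is a multiple of $\|\cdot\|$, every loss has defect at most one. In the MuonH geometry $b=\sqrt n$, so the defect is at most $\sqrt n$ times the absolute cosine between gradient and weights.

**Algorithmic primitives** Let $\mathrm{lmo}(g)=\arg\min_{\|s\|\le1}\langle g,s\rangle$. We study
$$x^{k+1}=\mathsf N(x^k+\gamma_ks^k),\qquad x^0\in\mathcal S. \tag{1}$$
The iteration is *exact* if $s^k\in\mathrm{lmo}(\nabla f(x^k))$. It is an *$\eta$-run* if $\sum_k\gamma_k=\infty$ and, for all $k$,
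$$0<\gamma_k\le\eta,\qquad\|s^k\|\le1+\eta,\qquad\langle\nabla f(x^k),s^k\rangle\le-\|\nabla f(x^k)\|_*+\eta. \tag{2}$$
The step sizes may depend on the iterates.

**Example 3.1 (MuonH).** With a fixed momentum coefficient, the heavy-ball or Nesterov buffer is a positive multiple of an average $\hat g^k$ of past gradients with geometrically decaying weights. For smooth $f$, this gives $\|\hat g^k-\nabla f(x^k)\|_*=O(\sup_i\gamma_i)$. Any $s^k\in\mathrm{lmo}(\hat g^k)$ satisfies the last inequality in (2) with twice this error. Normalizing the update multiplies $\gamma_k$ by a factor in $[n^{-1/2},1]$. Thus MuonH is an $\eta$-run under every nonsummable schedule with a small enough peak. Sufficiently small errors in the gradient or in the polar factor are also covered.

> **Insight 3.1.** Let $W=\mathrm{diag}(x,y)$ with $x>y>0$, and let the gradient be diagonal. If both gradient entries are positive, MuonH changes the ratio $x/y$ to $(x-\gamma)/(y-\gamma)$. After normalization, $x$ has *grown*. Checking the other sign patterns shows that the direction in which $x$ moves is decided entirely by the gradient entry of $y$.

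**Limitations** Our examples are worst-case losses on one parameter group, and we report no experiments. Their basins are open but small, so we make no claim about random initialization. Momentum coefficients that tend to one are not covered.

## 4 WARMUP: WHEN SCALE INVARIANCE IS NOT NEEDED

The usual descent inequality survives until the defect reaches one.

**Theorem 4.1 (Small defect).** *Suppose $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\omega(y-x)^2$ for $x,y\in\mathcal S$. Consider the exact iteration with $\gamma_k\le1/(2b)$, and suppose $\mathsf d_f(x^k)\le\vartheta\le1$ for all $k$. Then*
$$f(x^{k+1})\le f(x^k)-\tfrac23(1-\vartheta)\gamma_k\|\nabla f(x^k)\|_*+2Lb^2\gamma_k^2 .$$
*In particular, $f(x^k)$ converges if $\sum_k\gamma_k^2<\infty$. If $\vartheta<1$, then*
$$\min_{k<K}\|\nabla f(x^k)\|_*\le\frac{3\big(f(x^0)-\min_{\mathcal S}f+2Lb^2\sum_{k<K}\gamma_k^2\big)}{2(1-\vartheta)\sum_{k<K}\gamma_k}.$$

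For MuonH, good conditioning can replace the assumption on the defect. Define
$$\kappa_n=\frac{\sqrt n+1}{\sqrt n-1}.$$

**Theorem 4.2 (Small condition number).** *In the MuonH geometry, let $f\in\mathcal F_\kappa$ with $\kappa<\kappa_n$. Put $c=\frac12\big(1-\sqrt n\,\frac{\kappa-1}{\kappa+1}\big)>0$, and suppose $|W^0-W^\star|\le R_0:=c/\sqrt n$.*

1. *For small $\eta$, every $\eta$-run satisfies $\limsup_k|W^k-W^\star|=O_{f,n}(\eta)$.*
2. *Let $R_k=R_0(1-\frac{c^2}{8n})^{k/2}$. The exact iteration with $\gamma_k=\frac{cR_k}{4n}$ satisfies $|W^k-W^\star|\le R_k$.*

At width $n=768$, these sufficient conditions amount to a cosine below about $0.036$ or a condition number below about $1.075$. Such restrictive constants look like artifacts of the proofs, but we show next that both are optimal.

## 5 CYCLES AND UNIVERSALITY

### 5.1 METHOD

We magnify the sphere around a point $x^\star\in\mathcal S$ where $\omega$ is differentiable. Write
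$$\mathbf u=\nabla\omega(x^\star),\qquad\mathcal T=\{E:\langle\mathbf u,E\rangle=0\},\qquad Ps=s-\langle\mathbf u,s\rangle x^\star .$$
For a smooth function $F$ and a scale $h>0$, define the loss, the magnified iterates, and the clock by
$$f_h(x)=hF\Big(\frac{x-x^\star}h\Big),\qquad E^k=\frac{x^k-x^\star}h,\qquad t_k=\frac1h\sum_{i<k}\gamma_i .$$
The functions $f_h$ and $F$ have the same condition number, and $\nabla f_h(x^k)=\nabla F(E^k)$. A *flow line* is a curve $E:[0,\infty)\to\mathcal T$ such that, for some measurable $s$,
$$E(t)=E(0)+\int_0^tPs(\tau)\,d\tau,\qquad s(\tau)\in\mathrm{lmo}\big(\nabla F(E(\tau))\big)\ \text{ a.e.} \tag{3}$$
The next lemma turns a finite-time statement about flow lines into an all-time statement about runs.

**Lemma 5.1 (Flow-to-run conversion).** *Let $\mathcal C\subset\mathcal U\subset\mathcal T$, with $\mathcal C$ compact and nonempty and $\mathcal U$ open in $\mathcal T$. Suppose every flow line starting in $\mathcal U$ visits $\mathcal C$ at some time in $[T_0,T_1]$, where $0<T_0\le T_1$. Given $\varepsilon,T>0$, there is $\varepsilon'>0$ such that the following holds for all small $h$.*

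*The set $\mathcal O=\{x\in\mathcal S:\mathrm{dist}((x-x^\star)/h,\mathcal C)<\varepsilon'\}$ is nonempty. For every $h^2$-run on $f_h$ from $\mathcal O$ and every index $j$, there are a flow line $E$ starting in $\mathcal U$ and a shift $\tau\in[0,T_1]$ with*
$$|E^k-E(\tau+t_k-t_j)|\le\varepsilon\qquad\text{whenever }0\le t_k-t_j\le T .$$

### 5.2 EVERY MISMATCH CAN CYCLE

**Theorem 5.2 (Matched norms are necessary).** *Let $d\ge3$. The following are equivalent.*

1. *$\omega$ is a multiple of $\|\cdot\|$.*
2. *For every $\kappa$ and $f\in\mathcal F_\kappa$, the loss converges along every exact iteration with $\gamma_k\le1/(2b)$ and $\sum_k\gamma_k^2<\infty$.*

*If the norms are not proportional, there are $\kappa$, $f\in\mathcal F_\kappa$, a nonempty open set $\mathcal O\subset\mathcal S$, and $\eta>0$ such that every $\eta$-run from $\mathcal O$ satisfies*
$$f(x^\star)<\liminf_kf(x^k)<\limsup_kf(x^k).$$

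On the Frobenius sphere, this applies to Schatten-$p$ updates for every $p\ne2$ and to sign updates. It also applies to Euclidean updates on the spectral sphere.

> **Insight 5.1.** If the norms differ, $\|x\|/\omega(x)$ is a local coordinate on the sphere. The radial derivative adds an arbitrary force along this coordinate without changing the loss on the sphere. The coordinate then acts as a second player with its own objective, and two players can chase each other.

### 5.3 UNIVERSALITY OF MUONH

Fix a smooth $\Phi:\mathbb R^q\to\mathbb R$ and consider the equation
$$z_0^{(q)}=\Phi\big(z_0,\dot z_0,\dots,z_0^{(q-1)}\big).$$
Let $\varphi_t$ be its flow on states $z=(z_0,\dots,z_{q-1})$, where $z_j=z_0^{(j)}$. A *trapping region* is a nonempty bounded open set $\Omega$ with $\varphi_t(\overline\Omega)\subset\Omega$ for all $t>0$.

**Theorem 5.3 (Universality).** *In the MuonH geometry, suppose $r:=\min\{n,m-q\}\ge2$. Let $\Omega$ be a trapping region, let $\mathcal K\subset\Omega$ be compact and nonempty, and let $\varepsilon,T>0$. There exist $f\in\mathcal F_{\kappa_r+\varepsilon}$, an affine map $\pi:\mathbb R^{m\times n}\to\mathbb R^q$, an open set $\mathcal O\subset\mathcal S$ with $\pi(\mathcal O)\supset\mathcal K$, and $h>0$ such that every $h^2$-run from $\mathcal O$ has the following properties.*

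1. *For every $j$ there is $z\in\Omega$ such that*
$$|\pi(W^k)-\varphi_{t_k-t_j}(z)|\le\varepsilon\qquad\text{whenever }0\le t_k-t_j\le T .$$
2. *For every $k$, we have $h/4\le|W^k-W^\star|\le\varepsilon$ and $\mathsf d_f(W^k)\le\sqrt{n/r}+\varepsilon$.*

The map $\pi$ reads only $q$ entries of the weight matrix. The simulated time is proportional to the cumulative learning rate.

**Corollary 5.4 (Sharp thresholds).** *Let $m\ge n+2$ and $\varepsilon>0$. There is $f\in\mathcal F_{\kappa_n+\varepsilon}$ for which, from a nonempty open set of initializations and for small $\eta$, no $\eta$-run converges. All these runs stay within $\varepsilon$ of the minimizer and have defect at most $1+\varepsilon$.*

*Proof.* Take $q=2$, $\Phi(z)=-z_0+(1-|z|^2)z_1$, and $\Omega=\{\frac12<|z|^2<\frac32\}$. We have $\frac d{dt}(1-|z|^2)=-2z_1^2(1-|z|^2)$, and $z_1$ cannot vanish on a time interval, so $\Omega$ is trapping. The angular velocity is $-1+(1-|z|^2)z_0z_1/|z|^2\le-\frac34$. Apply Theorem 5.3 with $T=10$ and accuracy $\min\{\varepsilon,0.1\}$. Then $\pi(W^k)$ winds around the origin forever. □

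**Remark 5.5.** For square matrices with $n\ge4$, the same proof gives cycles above $\kappa_{n-2}$. The transition is therefore still at $1+2/\sqrt n+O(1/n)$. The case $q=3$ includes equations observed to have chaotic attractors (Sprott, 1997). When $r=n$, all singular values of our $W^\star$ are nearly equal. Thus a high stable rank, which Wen et al. (2026) propose as a sign that Frobenius and spectral constraints behave alike, does not prevent the failure.

## 6 CONCLUSION

Scale invariance is what allows the update norm and the normalization norm to be chosen independently. Without it, every mismatch can cycle. For MuonH, the passage from guaranteed local convergence to arbitrary dynamics occurs at a condition number that tends to one with the width.

Both remedies are simple. Matching the norms bounds the defect by one, so the loss settles. Removing the radial part of the gradient before orthogonalizing, as in Yang & Lai (2026), makes the defect zero. It remains open whether cycles can attract a random initialization with constant probability, and whether the defect exceeds one in trained networks.

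## A SAFE REGIMES

For one step of (1), let $\nu=\omega(x+\gamma s)$. Then $|\nu-1|\le b\gamma\|s\|$ and
$$x^+-x=\gamma s-(\nu-1)x^+=\nu^{-1}\big(\gamma s-(\nu-1)x\big). \tag{4}$$

*Proof of Theorem 4.1.* The first form in (4) gives $\omega(x^+-x)\le2b\gamma$. With $g=\nabla f(x)$, the second form and $\nu\le\frac32$ give
$$\langle g,x^+-x\rangle\le-\tfrac\gamma\nu\big(\|g\|_*-b|\langle g,x\rangle|\big)\le-\tfrac23(1-\vartheta)\gamma\|g\|_* .$$
Smoothness yields the descent inequality, and summing it yields the gradient bound. If $\sum_k\gamma_k^2<\infty$, then $f(x^k)+2Lb^2\sum_{i\ge k}\gamma_i^2$ is nonincreasing and bounded below, so $f(x^k)$ converges. □

*Proof of Theorem 4.2.* Write $E=W-W^\star$, $D=|E|$, $G=\nabla f(W)$, and $L=\kappa\mu$. For $\mu$-strongly convex, $L$-smooth functions, Nesterov (2004, Thm. 2.1.12) gives
$$\langle G,E\rangle\ge\tfrac{\mu L}{\mu+L}|E|^2+\tfrac1{\mu+L}|G|^2 .$$
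With $\lambda=\frac{\mu+L}{2\mu L}$ and $\varrho=\frac{\kappa-1}{\kappa+1}$, this rearranges to $|E-\lambda G|\le\varrho\lambda|G|$. In particular $D\le2\lambda|G|$. For $s\in\mathrm{lmo}(G)$ we have $|s|\le\sqrt n$, and $\|G\|_*\ge|G|$. Hence
$$\langle E,s\rangle\le-\lambda\|G\|_*+\varrho\lambda\sqrt n\,|G|\le-cD .$$
For an $\eta$-run, the right side increases by $O_{f,n}(\eta)$.

Let $Y=W+\gamma s$ and $\nu=|Y|\ge1-\gamma|s|$. Expanding squares gives $|Y-W^\star|^2=(\nu-1)^2+\nu D_+^2$, where $D_+=|W^+-W^\star|$. Therefore
$$D_+^2-D^2\le\frac{\gamma|s|D^2+2\gamma\langle E,s\rangle+\gamma^2|s|^2}{1-\gamma|s|}.$$
If $D\le R_0$ and $\gamma|s|\le\frac12$, it follows that
$$D_+^2\le D^2-c\gamma D+\gamma\varsigma ,$$
where $\varsigma=2n\gamma$ in the exact case and $\varsigma=C\eta$ for an $\eta$-run, with $C=C(f,n)\ge1$.

Suppose $\varsigma\le cR/2$ and $c\gamma\le R\le R_0$. The right side is convex in $D$, so on $[0,R]$ it is largest at an endpoint. For all $D\le R_0$ we obtain
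$$D_+^2\le\max\{D,R\}^2-c\gamma R/2 .$$
Taking $R=2C\eta/c$ and using $\sum_k\gamma_k=\infty$ proves part 1. Taking $R=R_k$ proves part 2 by induction. □

## B FLOW-TO-RUN CONVERSION

*Proof of Lemma 5.1.* Consider a sequence of $h^2$-runs on $f_h$ with $h\to0$ and bounded $E^0$. By (4),
$$E^{k+1}-E^k=(t_{k+1}-t_k)(s^k-\lambda_kx^{k+1}),\qquad|\lambda_k|\le2b,\qquad t_{k+1}-t_k\le h .$$
The linear interpolants of $E^k$ are thus uniformly Lipschitz. Along a subsequence they converge locally uniformly to a curve $E$, and the piecewise constant interpolants of $s^k$ converge weak-$*$ to some $s$.

On bounded time intervals, $1=\omega(x^\star+hE^k)=1+h\langle\mathbf u,E^k\rangle+o(h)$, so $E$ lies in $\mathcal T$. Moreover $Px^{k+1}=hPE^{k+1}\to0$, so $E(t)=E(0)+\int_0^tPs$. Integrating (2) over an interval $I$ and passing to the limit gives
$$\Big\|\int_Is\Big\|\le|I|,\qquad\int_I\langle\nabla F(E),s\rangle\le-\int_I\|\nabla F(E)\|_* .$$
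By Lebesgue differentiation, $E$ is a flow line. The same argument shows that *the flow lines starting in a compact set form a compact family* under locally uniform convergence.

Arguing by contradiction, for small $h$ every run with $E^0$ in a fixed bounded set is within $\varepsilon$ of some flow line up to time $T+T_1$.

Shrink $\varepsilon$ so that all points of $\mathcal T$ within $3\varepsilon$ of $\mathcal C$ lie in $\mathcal U$, and set $\varepsilon'=2\varepsilon$. Call an index $i$ *good* if $\mathrm{dist}(E^i,\mathcal C)<2\varepsilon$. The tail of a run is a run. Hence after a good index $i$, the run follows a flow line starting in $\mathcal U$, which visits $\mathcal C$ at some time $t\in[T_0,T_1]$.

Let $i'$ be the last index with $t_{i'}-t_i\le t$. For small $h$ we have $i'>i$ and $\mathrm{dist}(E^{i'},\mathcal C)\le\varepsilon+O(h)<2\varepsilon$, so $i'$ is good. By induction, every $j$ has a good index $i\le j$ with $\tau=t_j-t_i\le T_1$. This proves the estimate.

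Finally, $\mathsf N(x^\star+hE)=x^\star+hE+o(h)$ for $E\in\mathcal C$, so $\mathcal O$ is nonempty. □

## C EVERY MISMATCH CAN CYCLE

*Proof of Theorem 5.2.* Proportional norms give defect at most one, so statement 1 implies statement 2 by Theorem 4.1. It remains to construct the example. Run with small steps proportional to $1/(k+1)$, it contradicts statement 2.

**Step 1: a descent inequality.** The function $\log(\|x\|/\omega(x))$ is locally Lipschitz and nonconstant on the connected set $\mathbb R^d\setminus\{0\}$. By Rademacher's theorem and homogeneity, there is $x^\star\in\mathcal S$ at which both norms are differentiable and
$$\mathbf v:=\frac{\nabla\|\cdot\|(x^\star)}{\|x^\star\|}\ne\mathbf u .$$
Since $\langle\mathbf v,x^\star\rangle=\langle\mathbf u,x^\star\rangle=1$, the functional $\mathbf v$ is nonzero on $\mathcal T$. Also $\|\mathbf v\|_*=1/\|x^\star\|$.

For any $g$, let $\xi(g)=g-\langle g,x^\star\rangle\mathbf v$, which annihilates $x^\star$. For $s\in\mathrm{lmo}(g)$,
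$$\langle\xi(g),Ps\rangle=\langle\xi(g),s\rangle\le-\Gamma(g),\qquad\Gamma(g):=\|g\|_*-\frac{|\langle g,x^\star\rangle|}{\|x^\star\|}\ge0. \tag{5}$$
If $\Gamma(g)=0$ and $g\neq0$, one of $\pm g/\|g\|_*$ is a subgradient of $\|\cdot\|$ at $x^\star$, so $g$ is a multiple of $\mathbf v$. Thus the continuous function $\Gamma$ is positive wherever $\xi(g)\ne0$.

Complete $a=\langle\mathbf v,E\rangle$ to linear coordinates $(a,YE)$ on $\mathcal T$. Put $y=\delta\,YE\in\mathbb R^{d-2}$, with $\delta\in(0,1]$ to be chosen. Every flow line has $|\dot y|\le C\delta$, where $C$ does not depend on $\delta$. The functions of $(a,y)$ defined below do not depend on $\delta$ either.

**Step 2: the track.** Choose a smooth odd function $\beta$ and a smooth even function $\rho\ge1$ such that

- $\beta=1$ and $\rho=100$ on $[1,2]$;
- $\beta\ge0$ on $[2,4]$;
- $\beta(a)=4-a$ and $\rho=1$ on $[4,6]$.

Define the even function $Q(a,y)=\rho(a)|y-\beta(a)\mathbf e_1|^2$ and let $V=Q+a/100$. The track consists of a valley $\mathcal R$, a tube $\mathcal J$, and their reflections through the origin:
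$$\mathcal R=\{a\ge1,\ V\le0.06\},\qquad\mathcal J=\{-4.95\le a\le2,\ |y-\mathbf e_1|\le0.03\}.$$
On $\mathcal R$ we have $a\le6$ and $Q\le0.05$. Hence $|y-\beta(a)\mathbf e_1|\le0.23$ there, and $|y-\mathbf e_1|\le0.023$ if also $a\le2$.

Let $\zeta_0=\partial_aQ+\mathrm{sign}(a)/100$. On $\mathcal J\cap\mathcal R$ it equals $0.01$. On $\mathcal J\cap(-\mathcal R)$ we must have $\beta(a)>0$, hence $a<-4$, and therefore
$$\zeta_0=2(y_1+4+a)-0.01\ge0.03 .$$
So there is a smooth even $\chi$ with values in $[0,1]$ that equals one near $\pm\mathcal R$ and vanishes on $\{|a|\le\frac12\}$ and on $\mathcal J\cap\{\zeta_0\le0\}$. The function
$$\zeta=\chi\zeta_0+(1-\chi)y_1$$
is smooth and odd. It equals $\partial_aV$ near $\mathcal R$ and is positive on $\mathcal J$.

**Step 3: the convex loss.** Let $\mathcal B$ be a centered closed ball in $(a,y)$-space with the track in its interior. Since $\nabla_y^2Q\succeq2I$, we can fix $K>\max_{\mathcal B}Q$ so that $Q+Ka^2$ has positive definite Hessian on $3\mathcal B$.

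Multiply this function by an even cutoff that equals one on $2\mathcal B$ and is supported in $3\mathcal B$. Then add a large multiple of a smooth radial convex function that vanishes on $\mathcal B$, has bounded Hessian, and is strongly convex outside $2\mathcal B$. The result $U$ is even and strongly convex, has bounded Hessian, and equals $Q+Ka^2$ on $\mathcal B$.

Let $\ell$ be smooth, odd, compactly supported, and equal to $\partial_aU-\zeta$ on $\mathcal B$. For $E\in\mathcal T$ and $\tau\in\mathbb R$, set
$$F(E+\tau x^\star)=U(a,y)+\ell(a,y)\,\theta\sin(\tau/\theta)+K'\tau^2 .$$
For small $\theta$, the $(a,y)$ block of the Hessian is uniformly positive definite, and the mixed block is bounded. For large $K'$, the function $F$ is therefore strongly convex with bounded Hessian. It is even, so its minimizer is $0$. Thus $f_h\in\mathcal F_\kappa$ for some $\kappa$.

At a point of $\mathcal B$, the gradient $g=\nabla F$ satisfies $\langle g,x^\star\rangle=\ell$. On $\mathcal T$ we then have $\xi(g)=dU-\ell\,da=\zeta\,da+\langle\nabla_yQ,dy\rangle$. By (5), flow lines in $\mathcal B$ satisfy
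$$\zeta\,\dot a+\langle\nabla_yQ,\dot y\rangle\le-\Gamma(g)\quad\text{a.e.} \tag{6}$$

**Step 4: one half-turn.** As $(a,y,\delta)$ ranges over $\mathcal J\times[0,1]$, the gradient $g$ ranges over a compact set on which $\xi(g)\ne0$, because $\zeta>0$. So $\Gamma$ has a positive lower bound on $\mathcal J$ that is independent of $\delta$. For small $\delta$, (6) gives $\dot a\le-c_1$ on $\mathcal J$, with $c_1>0$ independent of $\delta$. Fix such a $\delta$ with $7C\delta/c_1<0.007$.

On $\mathcal R$, the left side of (6) is $\dot V$. The function $V$ has no critical point, since $\nabla_yV=0$ forces $\partial_aV=0.01$. Hence $\dot V\le-c_2<0$ on $\mathcal R$.

Define
$$\mathcal U_+=\{a>2,\ V<0.06\},\qquad\mathcal C_+=\{a=4.95,\ |y+\mathbf e_1|\le0.03\}.$$
On $\mathcal C_+$ we have $V\le0.08^2+0.0495<0.06$, so $\mathcal C_+\subset\mathcal U_+$.

A flow line from $\mathcal U_+$ must leave $\mathcal R$ within time $0.06/c_2$, and it can do so only through $a=1$. It therefore passes $a=\frac32$ with $|y-\mathbf e_1|\le0.023$, which is an interior point of $\mathcal J$. It then spends time at most $7/c_1$ in $\mathcal J$, during which $a$ decreases and $y$ moves by less than $0.007$. So it reaches the end $a=-4.95$ of the tube, which is $-\mathcal C_+$. Since $F$ is even, flow lines from $-\mathcal U_+$ likewise reach $\mathcal C_+$.

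**Step 5: the runs.** Flow lines have bounded speed, so each half-turn takes a time in a fixed interval $[T_0,T_1]$ with $T_0>0$. Lemma 5.1 applies with $\mathcal C=\mathcal C_+\cup(-\mathcal C_+)$ and $\mathcal U=\mathcal U_+\cup(-\mathcal U_+)$.

Flow lines from $\mathcal U$ remain on the track, which is compact and excludes the minimizer. In every time window of length $2T_1$ they visit both $\{a=0\}$, where $F<K$, and $\{|a|=4.95\}$, where $F>24K$. Since $f_h(x^k)=hF(E^k)$, the lemma with $T=2T_1$ and small $\varepsilon$ and $h$ finishes the proof, with $\eta=h^2$. □

## D UNIVERSALITY

*Proof of Theorem 5.3.* We choose $\lambda-1$, $\delta$, $\theta$, $\iota$, $D_0$, and $h$ positive and small, in this order.

**Step 1: a nearly isotropic quadratic.** Let $N=r-1$. For a column $x=(x_0,\dots,x_q)\in\mathbb R^{q+1}$ and $\tau\in\mathbb R$, define
$$M(x,\tau)=\begin{pmatrix}x&0&0\\0&\tau I_N&0\\0&0&0\end{pmatrix}\in\mathbb R^{m\times n}.$$
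The blocks fit because $q+r\le m$ and $r\le n$. These matrices form a subspace $\mathcal V$, and $\|M(x,\tau)\|=\max\{|x|,|\tau|\}$. Write any matrix as $E=M(x,\tau)+E_\perp$ with $E_\perp\perp\mathcal V$.

Let $B_0=M(\mathbf e_0,0)$, $B_1=M(0,1)/\sqrt N$, and $\sigma=\lambda/\sqrt{\lambda^2+N}$. Set
$$W^\star=\frac{M(\lambda\mathbf e_0,1)}{\sqrt{\lambda^2+N}}=\sigma B_0+\sqrt{1-\sigma^2}\,B_1 .$$
Within the plane spanned by $B_0$ and $B_1$, the tangent space $\mathcal T$ is spanned by $B_2=\sqrt{1-\sigma^2}B_0-\sigma B_1$. Let $\Sigma$ be the reflection of this plane that swaps $B_1$ and $B_2$, extended by zero on its orthogonal complement. Put $H=I+\sigma\Sigma$. Then $HB_2=\sqrt{1-\sigma^2}B_0$, so
$$HE=M(x,0)+E_\perp\qquad\text{for all }E\in\mathcal T .$$
The symmetric operator $H$ has condition number $\frac{1+\sigma}{1-\sigma}$. As $\lambda\downarrow1$, we have $\sigma\to1/\sqrt r$ and this number tends to $\kappa_r$.

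**Step 2: encoding the equation.** Let $A$ be the $(q+1)\times(q+1)$ tridiagonal matrix with $1$ on the diagonal and $-\delta$ beside it. Define
$$w=\frac{x-A^{-1}\mathbf e_0}{\theta},\qquad z_j=\langle\mathbf e_q,(-A)^jw\rangle\quad(0\le j\le q).$$
The form $z_j$ involves only $w_{q-j},\dots,w_q$, and its coefficient on $w_{q-j}$ is $\delta^j$. Put $z=(z_0,\dots,z_{q-1})$ and $p=z_q-\Phi(z)$. Then $(z,p,E_\perp)$ are global coordinates on $\mathcal T$.

The box $\mathcal B=\{\mathrm{dist}(z,\Omega)\le1,\ |p|\le1\}$ is a compact set of values of $w$ that does not depend on $\theta$. Fix a smooth compactly supported $\chi(w)$ equal to one on $\mathcal B$. Let $\psi(x)=-\iota\,p\,\chi(w)$ and
$$F(E)=\tfrac12\langle E,HE\rangle+\tfrac12\langle x,(A-I)x\rangle+\psi(x)\sin\langle E,M(\lambda\mathbf e_0,1)\rangle .$$
For small $\theta$, the function $\psi$ vanishes near $x=0$, so $\nabla F(0)=0$. In operator norm, $\nabla^2F$ differs from $H$ by at most $2\delta+O(\|\psi\|_{C^2})$. Choosing $\iota\le\theta$ small enough gives $f_h\in\mathcal F_{\kappa_r+\varepsilon}$.

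The argument of the sine vanishes on $\mathcal T$, so there
$$G:=\nabla F(E)=M(g,\psi)+E_\perp,\qquad g=Ax+\lambda\psi\mathbf e_0=\mathbf e_0+\theta Aw+\lambda\psi\mathbf e_0. \tag{7}$$
On $\mathcal B$ we have $g=\mathbf e_0+O(\theta)$ and $\psi=-\iota p$.

**Step 3: the transverse part cannot grow.** Along a flow line, let $M(o,u)$ be the orthogonal projection of $-s$ onto $\mathcal V$. The vector $o$ is part of a column of $-s$, and $u$ is an average of its entries. Hence $|o|\le1$ and $|u|\le1$.

Let $D=|E_\perp|$. Since $W^\star\in\mathcal V$, equations (3) and (7) give
$$\tfrac12\tfrac d{dt}D^2=\langle E_\perp,s\rangle=-\|G\|_*+\langle g,o\rangle+N\psi u\le-\|G\|_*+|g|+N|\psi|\le0. \tag{8}$$
The last inequality follows by pairing $G$ with $M(g/|g|,\mathrm{sign}\,\psi)$, reading $g/|g|$ as $0$ if $g=0$.

**Step 4: motion while $D$ is constant.** Suppose $D$ is constant on a time interval during which the flow line is in $\mathcal B$. Then equality holds in (8) almost everywhere. Hence, for almost every time, $o=g/|g|$, and $u=-\mathrm{sign}\,p$ whenever $p\ne0$. By continuity we also have, throughout the interval,
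$$\|G\|_*=|g|+N|\psi|. \tag{9}$$
Projecting (3) onto $\mathcal V$ gives
$$\dot x_0=-o_0+\lambda\frac{\lambda o_0+Nu}{\lambda^2+N}=\frac{N(\lambda u-o_0)}{\lambda^2+N},\qquad\dot w_i=-\frac{(Aw)_i}{|g|}\quad(1\le i\le q).$$
For $j<q$, the form $z_j$ does not involve $w_0$, so $\dot z_j=z_{j+1}/|g|$. Equivalently,
$$\dot z=\frac{(z_1,\dots,z_{q-1},\ \Phi(z)+p)}{|g|}. \tag{10}$$
Next, $\dot p=\delta^q\dot x_0/\theta+O(1)$, with a constant independent of $\theta$. When $p\ne0$,
$$\mathrm{sign}(p)\,\dot x_0\le-\frac{N(\lambda-1)}{\lambda^2+N}<0 .$$
For small $\theta$, it follows that $\frac d{dt}|p|\le-1$ whenever $p\ne0$.

Now consider a flow line with $z(0)\in\overline\Omega$ and $|p(0)|\le\theta$, on which $D$ is constant up to some time $T'\le T+1$. While it is in $\mathcal B$, we have $|p|\le\theta$ and $|g|=1+O(\theta)$. Grönwall's inequality applied to (10) gives
$$|z(t)-\varphi_t(z(0))|\le C\theta,\qquad|p(t)|\le\max\{\theta-t,0\}, \tag{11}$$
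where $C$ is independent of $\theta$ and $D$. Let
$$\varepsilon_1=\tfrac12\min\big\{1,\ \varepsilon,\ \mathrm{dist}(\varphi_1(\overline\Omega),\partial\Omega)\big\}>0 ,$$
and take $\theta<1$ with $C\theta<\varepsilon_1$. The flow line then cannot reach the boundary of $\mathcal B$, so (11) holds on all of $[0,T']$.

**Step 5: an open trapping set.** Define
$$\mathcal U=\{E\in\mathcal T:\ z\in\Omega,\ |p|<\theta,\ D<D_0\}.$$
We claim that, for small $D_0$, every flow line from $\overline{\mathcal U}$ satisfies
$$|z(t)-\varphi_t(z(0))|<\varepsilon_1\ \text{ and }\ |p(t)|<1\ \text{ on }[0,T+1],\qquad|p(1)|<\theta. \tag{12}$$
Otherwise, let $D_0\to0$ and use the compactness from Appendix B. This yields a flow line that violates (12) and has $z(0)\in\overline\Omega$, $|p(0)|\le\theta$, and $D(0)=0$. By (8) it has $D\equiv0$, so it satisfies (11), a contradiction.

We also claim that $D(1)<D_0$. Otherwise, (8) forces $D\equiv D_0$ on $[0,1]$. Then (11) gives $\psi=0$ at time $1$, and (9) gives
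$$\|G\|_*=|g|<\sqrt{|g|^2+D_0^2}=|G| .$$
This is impossible, since the nuclear norm dominates the Frobenius norm.

Thus the time-one values of the flow lines from $\overline{\mathcal U}$ form a compact subset of $\mathcal U$. Let $\mathcal C$ be the union of this set with $\{z\in\mathcal K,\ p=0,\ E_\perp=0\}$.

**Step 6: the runs.** Apply Lemma 5.1 with $T_0=T_1=1$ and a small accuracy $\varepsilon_2$. Let $f=f_h$, and let $\pi(W)$ be the $z$-coordinate of $(W-W^\star)/h$. This is an affine function of the entries $x_1,\dots,x_q$. Part 1 follows from (12) and $\varphi_{\tau+t}=\varphi_t\circ\varphi_\tau$.

For $E\in\mathcal C$ and small $h$, the point $\sqrt{1-h^2|E|^2}\,W^\star+hE$ lies in $\mathcal O$. Its readout is the $z$-coordinate of $E$, because the entries $x_1,\dots,x_q$ of $W^\star$ vanish. Hence $\pi(\mathcal O)\supset\mathcal K$.

Finally, every $E^k$ is within $\varepsilon_2$ of a point of $\mathcal T$ with $w\in\mathcal B$ and $D\le D_0$. At such a point $x=A^{-1}\mathbf e_0+O(\theta)$ has norm at least $\frac12$, so $h/4\le|W^k-W^\star|=O(h)$. By (7),
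$$\nabla f(W^k)=B_0+O(\theta+D_0+\varepsilon_2).$$
The defect is therefore as close as we wish to $\sqrt n\,\langle B_0,W^\star\rangle=\sqrt n\,\sigma$, which tends to $\sqrt{n/r}$ as $\lambda\downarrow1$. This proves part 2. □
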